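# Worst-case efficiency of greedy coordinate descent and AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case rate of greedy (Gauss–Southwell) coordinate descent in terms of the initial Euclidean distance $R$ to a minimizer. For convex functions of $n$ variables with coordinate-wise Lipschitz constant $M$ of the gradient, and for the step $1/M$, the worst-case error after $k$ iterations has order $nMR^2k^{-1/5}$, provided that $n\ge C\ln^4(k+1)$. Thus, the familiar estimate $O(nMR^2/k)$, which is valid for the radius of the level set, fails for the initial distance. Up to logarithms, the greedy rule can need the fifth power of the number of iterations sufficient for the random rule. In the same range of dimensions, we find the exact exponent for every constant step $\nu/M$, $0<\nu\le1$. With exact line search there is no uniform rate, even for $n=2$. Finally, we prove that AdaBoost with binary hypotheses can need $\epsilon^{-5+o(1)}$ iterations to come within $\epsilon$ of the loss of a vector with $\ell_1$-norm $B=O(\ln\frac1\epsilon)$. Hence, the exponent 5 in the bound of Mukherjee, Rudin and Schapire cannot be lowered, and their conjectured bound $O(B^2/\epsilon)$ is false.

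**Keywords:** Convex optimization, coordinate descent, Gauss–Southwell rule, lower complexity bounds, AdaBoost.

## 1 Introduction

**Motivation.** Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is convex and differentiable, attains its minimal value $f^*$ at a point $x^*$, and satisfies

$$|\nabla_if(x+he_i)-\nabla_if(x)|\le M|h|,\qquad x\in\mathbb R^n,\ h\in\mathbb R,\ i=1,\dots,n.\tag{1.2}$$

A coordinate method has to decide which variable to change. The classical answer is to take the largest partial derivative.

> **Method $GCD(\nu,x_0)$**, $0<\nu\le1$
>
> At iteration $k\ge0$, find an index $i_k$ with the largest $|\nabla_if(x_k)|$, and set
> $$x_{k+1}=x_k-\tfrac\nu M\nabla_{i_k}f(x_k)\,e_{i_k}.\tag{1.3}$$

Nesterov's paper [8] on random coordinate descent opens with this scheme for $\nu=1$. It uses as a benchmark the estimate

$$f(x_k)-f^*\le\frac{2nMR^2}{k+4},\tag{1.4}$$

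stated there for $R\ge\|x_0-x^*\|$. However, the derivation needs the distance to the optimal set to stay below $R$ along the whole trajectory. So (1.4) is justified when $R$ is the radius of the initial level set. This radius can be arbitrarily larger than the initial distance, or infinite.

The gradient method does not need the level set, and neither does the random coordinate method. If $\nu=1$ and $i_k$ is drawn uniformly, then

$$\mathbf Ef(x_k)-f^*\le\frac n{n+k}\Big[\tfrac M2\|x_0-x^*\|^2+f(x_0)-f^*\Big]\tag{1.5}$$

(see the proof of Theorem 5 in [8], and [5]). One expects the greedy rule to do at least as well, and under strong convexity its standard bound is indeed better [9]. What is its true rate in terms of the initial distance? Two lines of earlier work bear on this question.

**1. Quadratic functions.** For least squares with normalized columns, $GCD(1,x_0)$ is matching pursuit. Let $D=\|x_0-x^*\|_1$. DeVore and Temlyakov [1] proved the bound $O(D^2k^{-1/3})$ for the squared residual. Livshitz and Temlyakov [4] constructed slow examples, which already exclude a dimension-free bound $O(D^2/k)$. The exact exponent is $2\alpha$ with $\alpha\approx0.182$, by the upper bound of Sil'nichenko [11] and the lower bound of Klusowski and Siegel [3]. These lower bounds use infinite dictionaries, with a new element at each step.

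**2. Exponential loss.** AdaBoost [2] is greedy coordinate descent for the exponential loss. Answering a question of Schapire [10], Mukherjee, Rudin and Schapire [6] proved that it comes within $\epsilon$ of the loss of any vector of $\ell_1$-norm $B$ in $O(B^6\epsilon^{-5})$ iterations. They obtained $O(B^2/\epsilon)$ for a variant that also rescales the current point, and conjectured the same bound for AdaBoost itself.

In this paper we show that the exponent 5 is the true one, both for (1.3) with $\nu=1$ and for AdaBoost. Denote

$$\tau=\frac{2-\nu}{6-\nu}.\tag{1.6}$$

- For fixed $\nu$ and $n\ge C\ln^4(k+1)$, the worst-case error of (1.3) over all problems with $\|x_0-x^*\|\le R$ has order $nMR^2k^{-\tau}$ (Theorems 1 and 2).
- With exact line search, the error can stay above $MR^2/100$ for any prescribed number of iterations, already for $n=2$ (Theorem 3).
- For AdaBoost with $\pm1$-valued hypotheses, no bound $O(B^q\epsilon^{-p})$ with $p<5$ holds uniformly over data sets, whatever $q$ is (Theorem 4).

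The upper bound is an adaptation of the argument in [1, 6]. Our contribution is the lower bounds. As usual, the hard instance depends on the number of iterations. The general idea of fitting the problem to a slow trajectory is present in [3, 4], and we use the smoothing technique of [7].

**Contents.** Section 2 gives the upper bound. In Section 3 we construct a matching example of polylogarithmic dimension. Section 4 treats exact line search, and Section 5 treats AdaBoost.

**Notation.** We write $\langle\cdot,\cdot\rangle$ for the standard inner product, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$- and $\ell_\infty$-norms. The coordinate vectors are $e_i$. Inequalities between vectors are entrywise.

## 2 Upper bound

Denote $\kappa=1-\frac\nu2$. Then $\frac1\tau=1+\frac2\kappa$.

**Theorem 1** *Let $f$ be convex and satisfy (1.2), and let $D=\|x_0-x^*\|_1$. Then $GCD(\nu,x_0)$ ensures*

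$$f(x_k)-f^*\le\frac{2MD^2}{(1+5\nu k)^\tau}\le\frac{2nM\|x_0-x^*\|^2}{(1+5\nu k)^\tau},\qquad k\ge0.\tag{2.1}$$

**Proof:**
By scaling, assume $M=D=1$. Denote

$$\Delta_k=f(x_k)-f^*,\qquad\delta_k=\|\nabla f(x_k)\|_\infty,\qquad S_k=1+\nu\sum_{l<k}\delta_l.$$

Condition (1.2), the triangle inequality and convexity give, respectively,

$$\Delta_{k+1}\le\Delta_k-\nu\kappa\delta_k^2,\qquad\|x_k-x^*\|_1\le S_k,\qquad\Delta_k\le\delta_k\|x_k-x^*\|_1.\tag{2.2}$$

Since $1-\kappa z\le(1+z)^{-\kappa}$ for $z\ge0$, we get

$$\Delta_{k+1}\le\Delta_k\Big(1-\kappa\frac{\nu\delta_k}{S_k}\Big)\le\Delta_k\Big(\frac{S_k}{S_{k+1}}\Big)^\kappa.$$

Also $\frac12\delta_0^2\le\Delta_0\le\delta_0$, so $\Delta_0\le2$. Hence $u_k=\Delta_k/2$ satisfies $u_kS_k^\kappa\le1$, and therefore $\delta_k\ge2u_k^{1+1/\kappa}$. By (2.2),

$$u_{k+1}\le u_k\big(1-2\nu\kappa u_k^{1/\tau}\big).$$

As long as $u_{k+1}>0$, this implies

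$$u_{k+1}^{-1/\tau}\ge u_k^{-1/\tau}+\frac{2\nu\kappa}\tau=u_k^{-1/\tau}+\nu(6-\nu).$$

It remains to sum these inequalities and use $u_0\le1$. □

## 3 Lower bound for constant steps

To match (2.1), all three inequalities in (2.2) must be almost tight at once. We arrange this in stages. At each stage, the method zigzags along a narrow valley in a new pair of variables. This makes the progress of each step minimal and takes the point away from $x^*$. Afterwards, the partial derivatives in this pair change sign. They stay just below the current maximum, so the greedy rule never undoes the wrong move.

In this section $M=1$, and all constants depend only on $\nu$.

### 3.1 Parameters

Let $b=\frac{1+\tau}2$, so that $\tau=\kappa(1-b)$. Let $\varphi(k)=k^{-b}\big(1+\frac1{\ln k}\big)$. For a large integer $j_0$ and all $j\ge1$, define

$$y_j=(j+j_0)^{1/4},\quad\eta_j=y_j^{-3},\quad k_j=2\lceil e^{y_j}/2\rceil,\quad N_j=k_{j+1}-k_j,\quad\delta_j=\varphi(k_j).$$

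Stage $j$ will consist of an even number $N_j$ of steps. Define $\rho_j\in(0,1)$ by $\delta_j\rho_j^{N_j-1/2}=\delta_{j+1}$, and put $\delta_j'=\delta_j\rho_j^{N_j}$. Then

$$\delta_j'<\delta_{j+1}<\delta_j\rho_j^{N_j-1}.\tag{3.1}$$

Further, for a constant $S_0>0$, let

$$\kappa_j=1-\tfrac\nu2(1-\eta_j),\quad d_j=\nu\frac{\delta_j-\delta_j'}{1-\rho_j},\quad s_j=\frac{2d_j}{1+\rho_j},\quad w_j=\kappa_j(\delta_j-\delta_j')d_j,$$

$$S_j=S_0+\sum_{i=1}^js_i,\qquad E_j=\sum_{i=j}^\infty\kappa_i\delta_is_i.$$

**Lemma 1** *We can choose $j_0$, $S_0$ and $c_0>0$ so that for all $j\ge1$*

$$4\sum_{i\ge j}\frac{\delta_i^2}{w_i}\le\eta_j<1,\qquad c_0k_j^{-\tau}\le E_j\le\delta_j'S_{j-1}.\tag{3.2}$$

**Proof:**
As $j+j_0\to\infty$, we have $y_{j+1}-y_j\sim\eta_j/4$. Hence $N_j\sim\eta_jk_j/4$ and $1-\delta_{j+1}/\delta_j\sim b\eta_j/4$. Consequently, $\delta_j-\delta_j'=\Theta(\eta_j\delta_j)$, and both $d_j$ and $s_j$ equal $\nu N_j\delta_j(1+O(\eta_j))$. Thus $w_j=\Theta(\eta_j^2k_j\delta_j^2)$, and

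$$\sum_{i\ge j}\frac{\delta_i^2}{w_i}=O\Big(\sum_{i\ge j}y_i^6e^{-y_i}\Big)=O(y_j^9e^{-y_j})=o(\eta_j).$$

The same relations give

$$E_j=(1+O(\eta_j))\,\nu\kappa\int_{k_j}^\infty\varphi^2(k)\,dk.\tag{3.3}$$

Fix $j_0$ large enough. Then we have the first part of (3.2) and the lower bound for $E_j$.

For $k\ge ek_j$, the factor $1+\frac1{\ln k}$ is at most $1-(1+\ln k_j)^{-2}$ times its value at $k_j$. This range carries the fraction $e^{-\tau}$ of $\int_{k_j}^\infty k^{-2b}dk$. Therefore, by (3.3),

$$E_j\le(1+O(\eta_j))\,\frac{\nu\kappa}\tau\,k_j\delta_j^2\Big(1-\frac{e^{-\tau}}{(1+\ln k_j)^2}\Big).$$

To estimate $S_{j-1}$ for large $j$, keep only the terms with $y_i\ge y_j/2$. For them $\eta_i\le8\eta_j$, and the first of them has $k_i=O(\sqrt{k_j})$. Comparing the sum with the integral of $\varphi$, we get, whatever $S_0$ is,

$$S_{j-1}\ge(1-O(\eta_j))\,\frac\nu{1-b}\,k_j\delta_j.$$

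Now $\tau=\kappa(1-b)$, $\delta_j'=\delta_j(1-O(\eta_j))$, and $\eta_j=o(\ln^{-2}k_j)$. Hence $E_j\le\delta_j'S_{j-1}$ for all large $j$. A large $S_0$ covers the finitely many remaining indices. □

Define

$$\beta_1=\frac{E_1}{S_0},\qquad\beta_{j+1}=\frac{E_{j+1}+\kappa_j\delta_j's_j}{S_{j-1}},\quad j\ge1.\tag{3.4}$$

The last numerator is at most $E_j$. So (3.1) and (3.2) give

$$0\le\beta_j<\delta_j,\qquad\beta_{j+1}\le\delta_j',\qquad j\ge1.\tag{3.5}$$

Fix now the number of stages $J$, and reset $\beta_{J+2}:=0$ and $w_{J+1}:=E_{J+1}$. This increases $w_{J+1}$, so (3.2) and (3.5) remain valid.

### 3.2 Trajectory and objective function

We work in $\mathbb R^{2J+1}$ with variables $x=(t,x^{(1)},\dots,x^{(J)})$, where $x^{(j)}=(p_j,q_j)$. The starting point $x_0$ has

$$t=S_0,\qquad p_j=0,\qquad q_j=\nu\frac{\delta_j-\delta_j'}{1+\rho_j}.$$

We prescribe the following trajectory. At step $m=0,\dots,N_j-1$ of stage $j=1,\dots,J$, put $\ell=\delta_j\rho_j^m$. Add $\nu\ell$ to $p_j$ if $m$ is even, and to $q_j$ if $m$ is odd. By induction, before this step

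$$p_j-q_j=\frac\nu{1+\rho_j}\big(\delta_j'-(-1)^m\ell\big).\tag{3.6}$$

At that moment, the remaining steps of the stage have total length $\theta d_j$, where $\theta\in(0,1]$ is defined by

$$\ell=\theta\delta_j+(1-\theta)\delta_j'.\tag{3.7}$$

The trajectory ends at the point $X$ with $t=S_0$ and $p_j=q_j=s_j/2$ for all $j$.

Denote $\mathbf 1=(1,1)$ and

$$u_j=(1,2\kappa_j-1)=\kappa_j\mathbf 1+(1-\kappa_j)(1,-1).$$

Note that $0<2\kappa_j-1<1$. For $i=1,\dots,J+1$, define the vector $c_i$ with $t$-entry $\beta_i-\beta_{i+1}$ and with pairs

$$c_i^{(j)}=\begin{cases}0,&i<j,\\-\kappa_j(\delta_j-\delta_j')\mathbf 1,&i=j,\\-\delta_j'u_j-\beta_{j+2}\mathbf 1,&i=j+1,\\(\beta_i-\beta_{i+1})\mathbf 1,&i\ge j+2.\end{cases}$$

These entries telescope:

$$\sum_{i=j+1}^rc_i^{(j)}=-\delta_j'u_j-\beta_{r+1}\mathbf 1\le0,\qquad j<r\le J+1.\tag{3.8}$$

For $2\le i\le J$ we have

$$\langle c_i,X\rangle=\beta_iS_{i-2}-\beta_{i+1}S_{i-1}-\kappa_{i-1}\delta_{i-1}'s_{i-1}-\kappa_i(\delta_i-\delta_i')s_i\overset{(3.4)}=E_i-E_{i+1}-\kappa_i\delta_is_i=0.$$

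The cases $i=1$ and $i=J+1$ follow from (3.4) in the same way. Thus,

$$\langle c_i,X\rangle=0,\quad i\le J,\qquad\langle c_{J+1},X\rangle=w_{J+1}.\tag{3.9}$$

Put $a_j=\frac12(1+\rho_j)(1-\eta_j)$. Our objective function is

$$f(x)=\sum_{j=1}^J\frac{a_j}2(p_j-q_j)^2+\max_{0\le\lambda_1\le\dots\le\lambda_{J+1}\le1}\ \sum_{i=1}^{J+1}\Big[\lambda_i\langle c_i,x\rangle-\frac{w_i}2\lambda_i^2\Big].\tag{3.10}$$

It is convex, and $f\ge0=f(0)$. The maximizer $\lambda(x)$ is unique. Hence the second term is differentiable, with gradient $\sum_i\lambda_i(x)c_i$.

**Lemma 2** *For all $x$ and $z$ we have $0\le\langle\nabla f(x+z)-\nabla f(x),z\rangle\le\|z\|_1^2$. In particular, $f$ satisfies (1.2) with $M=1$.*

**Proof:**
Let $\zeta=\lambda(x+z)-\lambda(x)$. Adding the two optimality conditions gives $\sum_iw_i\zeta_i^2\le\sum_i\zeta_i\langle c_i,z\rangle$. By the Cauchy–Schwarz inequality, the right-hand side is then at most $\sum_i\langle c_i,z\rangle^2/w_i$. So the quantity in question is bounded by the positive semidefinite form

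$$Q(z)=\sum_ja_j\langle(1,-1),z^{(j)}\rangle^2+\sum_i\frac{\langle c_i,z\rangle^2}{w_i}.$$

By (3.1) and (3.5), $\|c_i\|_\infty\le2\delta_i$. Pair $j$ appears only in the vectors $c_i$ with $i\ge j$. Hence, by (3.2), the diagonal entries of $Q$ are at most $a_j+\eta_j\le1$ on pair $j$, and at most $\eta_1$ for $t$. Therefore $Q(z)\le\|z\|_1^2$. □

**Lemma 3** *Method $GCD(\nu,x_0)$, applied to (3.10), follows the prescribed trajectory. At each step, its choice of coordinate is unique.*

**Proof:**
Let $x$ be the point before step $m$ of stage $j$. We claim that

$$\lambda(x)=\hat\lambda\stackrel{\rm def}=(0,\dots,0,\theta,1,\dots,1),$$

with $\theta$ in position $j$. The partial derivatives of the maximized function at $\hat\lambda$ are $\psi_i=\langle c_i,x\rangle-w_i\hat\lambda_i$.

The vector $X-x$ is nonnegative, and it vanishes on $t$ and on the pairs $i<j$. Its entries sum to $\theta d_j$ on pair $j$, and to $d_i$ on each pair $i>j$. By (3.9), we get $\psi_i=0$ for $i\le j$, and

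$$\sum_{i=j+1}^r\psi_i=-\Big\langle\sum_{i=j+1}^rc_i,\;X-x\Big\rangle-\sum_{i=j+1}^{\min\{r,J\}}w_i,\qquad j<r\le J+1.$$

In the first term on the right, the entries $c_i^{(i)}$ contribute exactly $w_i$. By (3.8), the remaining entries make a nonnegative contribution on every pair. So all these partial sums are nonnegative. For a feasible $\lambda$, the sequence $1-\lambda_i$ is nonnegative and nonincreasing. Summation by parts gives $\sum_i\psi_i(\lambda_i-\hat\lambda_i)\le0$, which proves the claim.

Now we compute $\nabla f(x)$ from (3.6), (3.8) and the identity $\frac{a_j\nu}{1+\rho_j}=1-\kappa_j$.

| Variables | Partial gradient |
|---|---|
| pair $i>j$ | $-\delta_iu_i$ |
| pair $j$ | $-\ell\,[\kappa_j\mathbf 1+(-1)^m(1-\kappa_j)(1,-1)]$ |
| pair $j-1$ | $-\theta\delta_{j-1}'u_{j-1}+(1-\theta)\beta_{j+1}\mathbf 1$ |
| $t$ and pairs $i\le j-2$ | every entry is $\theta\beta_j+(1-\theta)\beta_{j+1}$ |

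On pair $j$, the prescribed coordinate has derivative $-\ell$, and the other has derivative $-(2\kappa_j-1)\ell$. All remaining entries are strictly smaller than $\ell$ in absolute value, by (3.1), (3.5), (3.7) and $\theta>0$. □

### 3.3 Efficiency estimate

**Theorem 2** *For every $\nu\in(0,1]$ there exist $c,C>0$ with the following property. Let $M,R>0$, $K\ge1$, and $n\ge C\ln^4(K+1)$. Then there are a convex function $f$ on $\mathbb R^n$, satisfying (1.2) and having a unique minimizer $x^*$, and a point $x_0$ with $\|x_0-x^*\|=R$, for which $GCD(\nu,x_0)$ meets no ties in its first $K$ iterations and*

$$f(x_K)-f^*\ge c\,\frac{nMR^2}{K^\tau}.\tag{3.11}$$

**Proof:**
Take the smallest $J$ with $N_1+\dots+N_J=k_{J+1}-k_1\ge K$. Then $k_{J+1}=O(K)$ and $J=O(\ln^4(K+1))$. The method is monotone. By Lemma 3, and by taking $\lambda=(0,\dots,0,1)$ in (3.10), we get

$$f(x_K)\ge f(X)\overset{(3.9)}\ge\tfrac12E_{J+1}\overset{(3.2)}=\Omega(K^{-\tau}).$$

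Also $\Gamma\stackrel{\rm def}=2\|x_0\|_1\le2S_0+2\sum_{j\ge1}\delta_j=O(1)$.

Let us spread the initial displacement over many variables. Choose $C$ so that $n'=n-2J-1\ge n/2$, and define

$$F(x,z)=f\Big(x+\frac{z_1+\dots+z_{n'}}\Gamma\,x_0\Big),\qquad z\in\mathbb R^{n'}.$$

By Lemma 2, $F$ satisfies (1.2) with $M=1$. Start from $x=0$ and $z_i=\Gamma/n'$. The derivatives in $z$ are at most $\frac12\|\nabla f\|_\infty$ in absolute value. So these variables are never chosen, and the method repeats its run on $f$. The origin minimizes $F$, and its squared distance from the starting point is $\Gamma^2/n'=O(1/n)$. This gives (3.11).

To make the minimizer unique, replace $F$ by $(1-\sigma)F+\frac\sigma2\|\cdot\|^2$. Since there are no ties, the first $K$ iterates depend continuously on small $\sigma\ge0$. General $M$ and $R$ are obtained by scaling. □

Let us discuss this result.

- **Standard step.** Normalize $nMR^2=1$, and take $n$ to be a large multiple of $\ln^4\frac1\epsilon$. By Theorems 1 and 2, the worst-case number of iterations of $GCD(1,x_0)$ is $\Theta(\epsilon^{-5})$. By (1.5), and by (2.1) with $k=0$, the random method reaches expected error $\epsilon$ on the same class in $O(\epsilon^{-1}\ln^4\frac1\epsilon)$ iterations.
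- **Shorter steps.** The complexity exponent is $\frac1\tau=1+\frac4{2-\nu}$. Shortening the step lowers it from 5 towards 3, but no constant step in our range reaches 3.
- **Range of validity.** Theorem 2 covers $K$ up to $\exp(\Omega(n^{1/4}))$. We do not determine the worst-case rate for fixed $n$ and $K\to\infty$.

## 4 Exact line search

Exact minimization along the chosen coordinate makes at least as much progress at each step as (1.3). However, it gives up the control of the distance in (2.2).

**Theorem 3** *For every $K\ge1$ there are a convex function $f$ on $\mathbb R^2$, with 1-Lipschitz gradient and a unique minimizer $x^*$, and a point $x_0\ne x^*$, such that greedy coordinate descent with exact line search has uniquely defined iterates $x_1,\dots,x_K$ and*

$$f(x_K)-f^*\ge\tfrac1{100}\|x_0-x^*\|^2.$$

**Proof:**
By monotonicity, we may assume $K\ge2$. For small $\gamma>0$, let $P$ be the polygon with vertices

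$$v_1=(-2,0),\quad v_2=(-\gamma,-1),\quad v_3=(3\gamma,-\gamma),\quad v_4=(-\gamma,3\gamma).$$

Define $f(x)=\max_{g\in P}[\langle g,x\rangle-\frac12\|g\|^2]$. Then $\nabla f(x)$ is the Euclidean projection of $x$ onto $P$. Since $0\in\operatorname{int}P$, the unique minimizer is $x^*=0$, and $f^*=0$. The edges $[v_2,v_3]$ and $[v_3,v_4]$ have outer normals $(1-\gamma,-4\gamma)$ and $(1,1)$.

Put $t=\frac{(1-\gamma)^2}{16\gamma}$, and consider the points

$$\begin{array}{ll}x_0=(-3,-1),&g_0=v_1,\\x_1=(t,-1),&g_1=\big(0,-\frac{3+\gamma}4\big)\in[v_2,v_3],\\x_k=g_k+(t-2(k-1)\gamma)(1,1),\quad&g_k\in[v_3,v_4],\quad2\le k\le K,\end{array}$$

where $g_k=(2\gamma,0)$ for even $k\ge2$ and $g_k=(0,2\gamma)$ for odd $k\ge3$. If $t>2K\gamma$, each $x_k-g_k$ is an outer normal to $P$ at $g_k$. Hence $g_k=\nabla f(x_k)$.

The point $x_{k+1}$ differs from $x_k$ only in the single nonzero coordinate of $g_k$, and this coordinate of $g_{k+1}$ is zero. Near $x_{k+1}$, the function is quadratic with positive diagonal, since neither edge is parallel to an axis. So these points are the unique iterates of the method. Finally, $\|x_0\|^2=10$, and $f(x_K)\ge2\gamma(t-2K\gamma)\to\frac18$ as $\gamma\to0$. □

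## 5 Lower bound for AdaBoost

Let $A\in\{-1,1\}^{m\times n}$. Its rows are the examples, its columns are the hypotheses, and an entry $+1$ means a correct classification. The exponential loss is

$$L(x)=\frac1m\sum_{i=1}^me^{-(Ax)_i}.$$

> **Method AdaBoost**
>
> Start from $x_0=0$. At iteration $k\ge0$:
>
> 1) Give row $i$ a probability proportional to $e^{-(Ax_k)_i}$. The mean of a column in this distribution is called its *edge*.
>
> 2) Choose a column whose edge $r$ is largest in absolute value, and add $\operatorname{artanh}r$ to its coefficient.

We construct a probability distribution of rows, so the columns will be random signs. At the end we replace it by a finite matrix. A new column is used at each iteration, and the distributions are defined backwards from the end of the run.

### 5.1 A random row

Fix $b\in(\frac35,\frac23)$. Then

$$\vartheta\stackrel{\rm def}=\frac{1-b}{2(2b-1)}\in(\tfrac12,1).$$

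Fix $q>1$ with $q^3\vartheta<1$. We number the iterations starting from a large integer $k_0$, and put

$$\alpha_k=k^{-b},\quad\Lambda=\ln k_0,\quad k_j=\lceil q^jk_0\rceil,\quad I_j=\{k_{j-1},\dots,k_j-1\},\quad j=1,\dots,J,\quad T=k_J,$$

$$s_j=\sum_{l\in I_j}\alpha_l,\qquad S_j=\frac{k_0^{1-b}}{1-b}+\sum_{i=1}^js_i\ \ge\ \frac{k_j^{1-b}}{1-b}.$$

In Sections 5.1 and 5.2, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $k_0\to\infty$ with $b$ and $q$ fixed. They are uniform in $J$, in all indices, and in the free parameters

$$\gamma_l\in\big[\tfrac1{2q}\alpha_l,\ \tfrac q2\alpha_l\big],\qquad k_0\le l<T.\tag{5.1}$$

Note that $\sum_{l\ge k_0}\alpha_l^2=o(1)$. By analogy with (3.4), define

$$\beta_j=\frac1{S_{j-1}}\sum_{l=k_{j-1}}^{T-1}\alpha_l\gamma_l\ \le\ (q\vartheta+o(1))\,\alpha_{k_{j-1}},\qquad j=1,\dots,J+1.\tag{5.2}$$

This sequence decreases to $\beta_{J+1}=0$, and

$$(\beta_j-\beta_{j+1})S_{j-1}=\sum_{l\in I_j}\alpha_l(\beta_{j+1}+\gamma_l).\tag{5.3}$$

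Each row has a random *type* $\iota\in\{0,\dots,J\}$. Type $i\ge1$ has probability $\mu_i=\Lambda\alpha_{k_i}$, and type 0 has the remaining probability $\mu_0=1-o(1)$. For $l\in I_j$, put

$$u_l(i)=\begin{cases}(\beta_i-\beta_{i+1})/\mu_i,&i>j,\\-(\beta_{j+1}+\gamma_l)/\mu_j,&i=j,\\-\Lambda/s_j,&i=j-1\ge1,\\0,&\text{otherwise},\end{cases}\qquad v_l(i)=u_l(i)-\sum_{i'}\mu_{i'}u_l(i').$$

Since $s_j=\Omega(k_0^{1-b})$, we have $u_l(i)=O(1/\Lambda)$ in all cases. Moreover, for $l\in I_j$,

$$U_r(l)\stackrel{\rm def}=\sum_{i\ge r}\mu_iu_l(i)=\begin{cases}\beta_r,&r>j,\\-\gamma_l+o(\alpha_l),&r\le j.\end{cases}\tag{5.4}$$

In particular, $v_l(i)=u_l(i)+O(\alpha_l)=o(1)$.

Let $\chi\in\{0,1\}$ be a fair bit and let $\xi_1,\xi_2,\dots$ be uniform on $[-1,1]$. All of them are independent of each other and of $\iota$. Define the signs

$$h_l=\operatorname{sign}\big(v_l(\iota)+(-1)^l\xi_{\lfloor(l+\chi)/2\rfloor}\big),\qquad k_0\le l<T.$$

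Then $\mathbf E[h_l\mid\iota,\chi]=v_l(\iota)$ and $\mathbf Eh_l=0$. Given $(\iota,\chi)$, the signs split into independent *blocks* of two consecutive indices, with a possible singleton at either end. The two signs in a block $\{l,l+1\}$ are opposite, except with probability at most $|v_l(\iota)|+|v_{l+1}(\iota)|$. These blocks play the role of the valleys in Section 3.

Finally, define

$$Y_k=\Lambda\cdot1_{\{\iota=J\}}-\sum_{l=k}^{T-1}\alpha_lh_l,\qquad Z_k=\mathbf Ee^{-Y_k}.$$

Let $P_k$ be the distribution with density $e^{-Y_k}/Z_k$, and let $\mathbf E_k$ be the corresponding expectation. Since $Y_{k+1}=Y_k+\alpha_kh_k$, a step $\alpha_k$ along the column $h_k$ transforms $P_k$ into $P_{k+1}$.

### 5.2 Edges

Denote

$$H_k(i)=\mathbf E[Y_k\mid\iota=i]-\mathbf E[Y_k\mid\iota=0]=\Lambda\cdot1_{\{i=J\}}-\sum_{l\ge k}\alpha_lu_l(i).$$

For $i\ge1$, we have $H_{k_i}(i)=\Lambda$. If $i<J$, then $H_k(i)$ decreases to zero during $I_{i+1}$ and remains zero. It also decreases during $I_i$, from the value

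$$H_{k_{i-1}}(i)\overset{(5.3)}=\Lambda+S_{i-1}\frac{\beta_i-\beta_{i+1}}{\mu_i}.$$

Before that, it increases from the value $\Lambda+S_0(\beta_i-\beta_{i+1})/\mu_i$. Thus, for $i\ge1$,

$$H_k(i)\ge0\ \text{ for all }k,\qquad H_k(i)\ge\Lambda\ \text{ for }k\le k_i,\qquad H_{k_0}(i)\le\Lambda+S_0.\tag{5.5}$$

Also $\mathbf E[Y_k\mid\iota=0]=O(\sum_l\alpha_l^2)=o(1)$. Jensen's inequality, and Hoeffding's lemma applied to the blocks, give

$$1\le\mathbf E\big[e^{t(Y_k-\mathbf E[Y_k\mid\iota])}\mid\iota,\chi\big]\le\exp\Big(2t^2\sum_l\alpha_l^2\Big),\qquad t\in\mathbb R.\tag{5.6}$$

**Lemma 4** *Let $k_{j-1}\le k\le k_j$. Then*

$$|\mathbf E_kv_l(\iota)|\le(q^3\vartheta+o(1))\,\alpha_k\ \text{ for all }l,\qquad\mathbf E_kv_l(\iota)=\gamma_l+o(\alpha_k)\ \text{ for }l\ge k_{j-1}.\tag{5.7}$$

*Moreover, $P_k(\chi=0)=\frac12+o(1)$ and $\sum_i|P_k(\iota=i)-\mu_i|=O(\Lambda\alpha_k)$.*

**Proof:**
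The statement about $\chi$ follows from (5.6). For the same reason,

$$\omega_i\stackrel{\rm def}=\frac{\mathbf E[e^{-Y_k}\mid\iota=i]}{\mathbf E[e^{-Y_k}\mid\iota=0]}=e^{-H_k(i)+o(1)}.$$

Call a type $i$ *settled* if $i=0$ or $i\le j-2$. For such a type, $v_l(i)=v_l(0)$ for all $l\ge k$, so $\omega_i=1$ exactly. The other types have total mass $O(\Lambda\alpha_k)$, and $\omega_i=O(1)$ by (5.5). Hence $P_k(\iota=i)=\mu_i\omega_i/W$ with $W=1+O(\Lambda\alpha_k)$. This proves the last statement.

Since $\sum_i\mu_iv_l(i)=0$, we have

$$\mathbf E_kv_l(\iota)=-\frac1W\sum_i\mu_i(1-\omega_i)v_l(i).$$

Only unsettled types enter this sum, and $u_l(i)=O(1/\Lambda)$. So we make an error $o(\alpha_k)$ when we replace $v_l$ by $u_l$, $W$ by 1, and $\omega_i$ by $e^{-H_k(i)}$. For $i\ge j$, the last quantity is at most $1/k_0$ by (5.5). Therefore, with $\theta=e^{-H_k(j-1)}\in[0,1]$,

$$\mathbf E_kv_l(\iota)=-\theta U_j(l)-(1-\theta)U_{j-1}(l)+o(\alpha_k).$$

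The second part of (5.7) follows from (5.4). For the first part, note that $U_0=U_1$. For $r\ge1$, relations (5.1), (5.2), (5.4) and $\vartheta>\frac12$ give $|U_r(l)|\le(q\vartheta+o(1))\alpha_{k_{r-1}}$. It remains to use $\alpha_{k_{r-1}}\le(q^2+o(1))\alpha_k$ for $r\ge j-1$. □

Next we compare the signs with their conditional means. Denote

$$\varepsilon_{k,l}=\mathbf E_k[h_l\mid\iota,\chi]-v_l(\iota).$$

Given $(\iota,\chi)$, the blocks remain independent under $P_k$. There are four cases.

1. A block lying entirely before $k$ is not reweighted. For its indices, $\varepsilon_{k,l}=0$.
2. The block $\{k-1,k\}$ is reweighted by $e^{\alpha_kh_k}$. Its two signs have conditional covariance $-1+o(1)$. Hence $\varepsilon_{k,k-1}=-(1+o(1))\alpha_k$ and $\varepsilon_{k,k}=O(\alpha_k)$.
3. A block $\{l,l+1\}$ with $l\ge k$ is reweighted by $e^{\alpha_lh_l+\alpha_{l+1}h_{l+1}}$. When the signs are opposite, the exponent is at most $\alpha_l-\alpha_{l+1}\le\alpha_l^2$ in absolute value. Therefore
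$$|\varepsilon_{k,l}|+|\varepsilon_{k,l+1}|=O\big(\alpha_l(\alpha_l+|v_l(\iota)|+|v_{l+1}(\iota)|)\big)=o(\alpha_l).\tag{5.8}$$
4. For a singleton $\{l\}$ with $l\ge k$, we have $\varepsilon_{k,l}=O(\alpha_l)$. This can occur only for $l=k=k_0$ or $l=T-1$.

**Lemma 5** *If $k_0$ is large enough, then for every $J$ the parameters (5.1) can be chosen so that, for all $k,l\in\{k_0,\dots,T-2\}$ with $l\ne k$,*

$$\mathbf E_kh_k=\tanh\alpha_k,\qquad|\mathbf E_kh_l|<\tanh\alpha_k,\qquad Z_k=Z_{k+1}\cosh\alpha_k.\tag{5.9}$$

**Proof:**
Set $\gamma_{T-1}=\alpha_{T-1}/2$. The indices $k$ and $k+1$ form a block for exactly one value of $\chi$. By Lemma 4 and Cases 1 and 2,

$$\mathbf E_{k+1}h_k=\gamma_k-\tfrac12\alpha_k+o(\alpha_k),\qquad k_0\le k\le T-2.$$

This is a continuous function on the box of parameters $(\gamma_{k_0},\dots,\gamma_{T-2})$. It is negative on the face where $\gamma_k$ is smallest, and positive on the opposite face. By the Poincaré–Miranda theorem, continuous functions with this sign pattern have a common zero in the box. Choose such a zero.

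Now $h_k$ is a fair sign under $P_{k+1}$, and $P_k$ is proportional to $e^{\alpha_kh_k}P_{k+1}$. This gives both equalities in (5.9). The edge of $h_{k-1}$ under $P_k$ is zero. For any other $l\ne k$, Case 1 or Case 3 applies, and

$$|\mathbf E_kh_l|\overset{(5.7)}\le(q^3\vartheta+o(1))\alpha_k<\tanh\alpha_k.$$

□

### 5.3 Comparison vector

It remains to add columns which offer a short way to a small loss, but are never selected.

**Theorem 4** *For every $\tau'>\frac15$ and every sufficiently large $K$, there exist a matrix $A$ with entries $\pm1$ and a vector $\bar x$ with $\|\bar x\|_1\le\ln K$, such that AdaBoost meets no ties in its first $K$ iterations and*

$$L(x_K)>L(\bar x)+K^{-\tau'}.\tag{5.10}$$

**Proof:**
Choose $b\in(\frac35,\frac23)$ with $2b-1<\tau'$, and fix $k_0$ as in Lemma 5. From now on, constants may depend on $k_0$ but not on $K$, and $o(\cdot)$ refers to $K\to\infty$. Take the smallest $J$ with $T=k_J>2(k_0+K)$. Then $T=O(K)$. Denote $Y=Y_{k_0}$.

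First we show that

$$\mathbf E_kY=O(\alpha_k),\qquad k_0\le k\le T-2.\tag{5.11}$$

Indeed,

$$\mathbf E_kY=\sum_iP_k(\iota=i)\,\mathbf E[Y\mid\iota=i]-\mathbf E_k\sum_l\alpha_l\varepsilon_{k,l}.$$

The conditional means of $Y$ are bounded, by (5.5), and $\mathbf EY=\Lambda\mu_J=O(\alpha_k)$. So the first term is $O(\alpha_k)$ by Lemma 4. For a settled type, $v_l(\iota)=O(\alpha_l)$ when $l\ge k$. Then Cases 1–4 give

$$\sum_l\alpha_l|\varepsilon_{k,l}|=O\Big(\alpha_k^2+\sum_{l\ge k}\alpha_l^3\Big)=O(\alpha_k).$$

For the other types, this sum is $O(\sum_l\alpha_l^2)=O(1)$, and their total probability under $P_k$ is $O(\alpha_k)$. This proves (5.11).

Let $B=\ln K$, and let $\tilde Y$ be the projection of $Y$ onto $[-B,B]$. By (5.5) and (5.6), the variable $Y$ has sub-Gaussian tails uniformly in $K$, and $\mathbf Ee^{-2Y_k}=O(1)$. By Jensen's inequality,

$$Z_k\ge e^{-\Lambda\mu_J}=1-O(K^{-b}).\tag{5.12}$$

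Using the Cauchy–Schwarz inequality, we conclude that

$$\mathbf E_k|Y-\tilde Y|=o(1/K),\qquad\mathbf Ee^{\tilde Y-Y}\le1+o(1/K).\tag{5.13}$$

Introduce signs $\bar h_1,\dots,\bar h_N$ which, given all previous variables, are independent with mean $-\tilde Y/B$. Our columns are

$$h_{k_0},\dots,h_{T-2},\ \bar h_1,\dots,\bar h_N,$$

and the rows are distributed according to $P_{k_0}$. By (5.11) and (5.13), each new column has edge $O(\alpha_k/\ln K)$ under $P_k$. For large $K$, this is smaller than $\tanh\alpha_k$ in absolute value. By Lemma 5, AdaBoost selects $h_{k_0},h_{k_0+1},\dots$ without ties, with steps $\alpha_{k_0},\alpha_{k_0+1},\dots$. Since $2b-1<b$, we get

$$Z_{k_0}L(x_K)=Z_{k_0+K}\overset{(5.9)}=Z_{T-1}\prod_{l=k_0+K}^{T-2}\cosh\alpha_l\overset{(5.12)}\ge1+\Omega(K^{1-2b}).$$

Let $\bar x$ have coefficient $B/N$ on each new column and zero elsewhere. By the law of large numbers and bounded convergence,

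$$Z_{k_0}L(\bar x)=\mathbf E\exp\Big(-Y-\frac BN\sum_{r=1}^N\bar h_r\Big)\to\mathbf Ee^{\tilde Y-Y}\quad\text{as }N\to\infty.$$

By (5.13), we can choose $N$ with $Z_{k_0}L(\bar x)\le1+1/K$. Since $Z_{k_0}=O(1)$, we obtain $L(x_K)-L(\bar x)=\Omega(K^{1-2b})$. This gives (5.10) for large $K$.

Finally, the joint law of the columns is a distribution on a finite cube. Since there are no ties, the first $K$ iterates and both losses depend continuously on it. Approximate it by a distribution with rational probabilities, and repeat each row the corresponding number of times. □

We finish with some remarks.

- Let $0<p<5$. Choose $\tau'\in(\frac15,\frac1p)$, $\epsilon=K^{-\tau'}$ and $B=\ln K$. By Theorem 4, AdaBoost needs more than $K$ iterations, while any fixed power of $B$ times $\epsilon^{-p}$ is $o(K)$. Hence 5 is the smallest exponent of $1/\epsilon$ in any bound that is polynomial in $B$ and uniform over data sets. In particular, the conjectured bound $O(B^2/\epsilon)$ of [6] is false.
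- As in [6], the vector $\bar x$ is a comparison point and need not be a minimizer. We make no claim about the best exponent of $B$.
- The size of our matrix grows with $K$, and we have not tried to keep it small. Thus, Theorem 4 does not conflict with estimates whose constants depend on the data set.

## References

[1] R. DeVore, V. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, **5**, 173–187 (1996).

[2] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, **55**(1), 119–139 (1997).

[3] J. Klusowski, J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679 (2023).

[4] E. Livshitz, V. Temlyakov. Two lower estimates in greedy approximation. *Constructive Approximation*, **19**, 509–523 (2003).

[5] Z. Lu, L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Mathematical Programming*, **152**, 615–642 (2015).

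[6] I. Mukherjee, C. Rudin, R. Schapire. The rate of convergence of AdaBoost. *Journal of Machine Learning Research*, **14**, 2315–2347 (2013).

[7] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, **103**(1), 127–152 (2005).

[8] Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. CORE Discussion Paper 2010/2 (2010).

[9] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *Proceedings of ICML* (2015).

[10] R. Schapire. The convergence rate of AdaBoost (open problem). *Proceedings of COLT* (2010).

[11] A. Sil'nichenko. Rate of convergence of greedy algorithms. *Mathematical Notes*, **76**, 582–586 (2004).
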